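# Longer Horizons and Larger Orders for a Censored Newsvendor with Proportional Hazards Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the planning horizon affects a Bayesian newsvendor who sells a perishable product and does not observe lost sales. The marginal expected value of information is known to be non-negative, so that the optimal stocking factor is at least the myopic one. We strengthen this result for demand distributions with survival function $e^{-\theta H(x)}$ and any non-degenerate prior on $\theta$ giving finite mean demand. Suppose that the price is fixed, let $q$ be the myopic stockout probability, and let $\gamma>1$ solve $\gamma e^{1-\gamma}=q$. If $H^{1-\gamma}$ is convex, then each added period strictly raises both the marginal value of information and the optimal stocking factor. This covers every Weibull distribution. The condition is exact when periods may carry arbitrary positive weights and all conditional means are finite: whenever it fails, some two-point prior and some weights make the four-period order smaller than the three-period order. We also construct a reversal with equal weights. When price is a decision, we prove the same monotonicity for linear additive demand under further conditions on $H$, and for multiplicative demand in the Weibull–gamma model with bounded prices.

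**Key words:** Inventory. Bayesian Markov decision processes. Censoring. Value of information. Planning horizon. Pricing.

A retailer who records sales rather than demand learns more when more is stocked. One expects this learning to matter more when the product will be sold for longer, so that a longer horizon should call for a larger order today. This is called the *nested property*. When it holds, every truncated version of the problem gives a lower bound on the optimal order, and the bound improves with each period retained.

Our goal is to determine when the nested property holds. We work with the pricing and ordering model of Bisi and Dada (2005) for perishable products. Their Theorem 1 expresses the marginal expected value of information as a non-negative quantity. Writing $z^*_{n,N}$ for an optimal stocking factor in period $n$ of an $N$-period problem, they deduce that $z^*_{n,N}\ge z^*_{n,n}$, where $z^*_{n,n}$ is the myopic stocking factor. They argue informally that $z^*_{n,N+1}\ge z^*_{n,N}$ can fail, and their Table 1 lists this comparison as indeterminate for all $N\ge2$.

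The comparison with the myopic policy has been developed by Harpaz, Lee and Winkler (1982), Lariviere and Porteus (1999), Ding, Puterman and Bisi (2002), Bensoussan, Çakanyıldırım and Sethi (2007), and Lu, Song and Zhu (2008). Chen and Plambeck (2008) show that it can reverse for storable goods. Chen (2010) bounds the optimal order, and Bisi, Dada and Tokdar (2011) give recursions for Weibull demand with a gamma prior. The loss from acting myopically is studied by Besbes, Chaneton and Moallemi (2022) and Chuang and Kim (2023).

Less is known about comparing two horizons that both exceed one period. The closest result is that of Petruzzi and Dada (2002), who prove the nested property when demand is deterministic given the unknown parameter. For random demand, Ding, Puterman and Bisi (2002) observe it in a numerical example. Deligiannis, Scarsini and Venel (2026) examine numerically how the value of an uncensored observation varies with the horizon in a supply chain game. We know of no earlier theorem covering random demand with a general prior.

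We consider the proportional hazards, or newsvendor, distributions of Braden and Freimer (1991), without requiring a conjugate prior. This family is narrower than the general densities allowed by Bisi and Dada (2005), but within it we obtain stronger conclusions. We show that 1) under a condition on the single-period profit, the marginal value of information increases strictly with the horizon (Theorem 1), so that
$$z^*_{n,n}<z^*_{n,n+1}<z^*_{n,n+2}<\cdots.$$
We show that 2) for a fixed price and finite conditional means, one explicit convexity condition is necessary and sufficient for this chain to hold for all priors and all period weights (Theorem 2). We also show that 3) the chain can break with equal weights (Proposition 1), and that 4) it persists under pricing in the additive and multiplicative models specified in Theorems 3 and 4.

The proofs use three existing tools. These are unnormalized beliefs, as in Bensoussan, Çakanyıldırım and Sethi (2007), the total time on test of Epstein and Sobel (1953), and an exchange argument of the kind found in Topkis (1978).

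The model is formulated in §1, and the general monotonicity results are in §2. We treat a fixed price in §3 and pricing in §4, and conclude in §5. All proofs are in the Appendix.

## 1 The Censored Newsvendor with Proportional Hazards

Demand in period $n$ at price $r$ is $d_1(r)+d_2(r)X_n$. Given $\theta>0$, the $X_n$ are independent with
$$P(X_n>x\mid\theta)=e^{-\theta H(x)}.\tag{1}$$
Here $H$ is an increasing bijection of $[0,\infty)$ with a continuous positive derivative on $(0,\infty)$. We write $Z=H^{-1}$. Throughout, the prior $\pi$ is not a point mass and $E[X_1]<\infty$.

The unit cost is $c$, the salvage value is $h<c$, and the shortage penalty is $p\ge0$. Prices lie in a compact interval $R$ on which $r+p>c$, the functions $d_1,d_2$ are continuous, and $d_2>0$. For the linear additive model of §4.1, $R$ may be unbounded above if $E[X_1^2]<\infty$. A stocking factor $z$ corresponds to the order $y=d_1(r)+d_2(r)z$ and reveals $\min(X_n,z)$.

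**Decision Epochs.** There are $N$ periods. The profit in period $n$ has weight $\delta_1\cdots\delta_{n-1}$, where each $\delta_n>0$. The weights describe discounting, or known proportional changes in market size. Bisi and Dada (2005) take $\delta_n\equiv1$.

**States.** Let $k$ be the number of exact observations so far, and let $s=\sum_j H(\min(X_j,z_j))$ be the accumulated *exposure*. The posterior is proportional to
$$\mu_{k,s}(d\theta)=\theta^ke^{-\theta s}\pi(d\theta).$$
Its total mass $\Lambda_k(s)$ is strictly decreasing and log-convex in $s$. The states are $(0,0)$ and the pairs $(k,s)$ with $s>0$.

**Actions.** The newsvendor chooses $r\in R$ and $z\ge0$. We represent $z$ by the *exposure limit* $u=s+H(z)$.

**Expected Profit.** Given $\theta$, the single-period profit is
$$\rho(\theta;z,r)=(r-c)d_1(r)+d_2(r)E\big[(r+p-h)\min(X,z)-(c-h)z-pX\mid\theta\big].$$
Define
$$M^r(k,s,u)=\int\rho(\theta;Z(u-s),r)\,\mu_{k,s}(d\theta),\qquad M=\max_{r\in R}M^r.\tag{2}$$
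For $u>s$,
$$\partial_uM^r(k,s,u)=d_2(r)Z'(u-s)\big[(r+p-h)\Lambda_k(u)-(c-h)\Lambda_k(s)\big].\tag{3}$$

**Transition Probabilities.** A stockout leads to $(k,u)$ and has probability $\Lambda_k(u)/\Lambda_k(s)$. An exact observation leads to $(k+1,v)$, where $v$ has density $\Lambda_{k+1}(v)/\Lambda_k(s)$ on $(s,u)$.

**Optimality Equations.** Let $V_{n,N}(k,s)$ be $\Lambda_k(s)$ times the optimal profit from period $n$ onwards. Then $V_{N+1,N}=0$ and
$$V_{n,N}(k,s)=\max_{u\ge s}\Big\{M(k,s,u)+\delta_n\Big[\int_s^uV_{n+1,N}(k+1,v)\,dv+V_{n+1,N}(k,u)\Big]\Big\}.\tag{4}$$

## 2 The Value of Information and the Length of the Horizon

For a function $W$ of the state, let
$$\Gamma W(k,s,u)=\int_s^uW(k+1,v)\,dv+W(k,u)-W(k,s).$$
The value of the information obtained in period $n$ is $I_{n,N}=\delta_n\Gamma V_{n+1,N}$, and an optimal exposure limit maximizes $M+I_{n,N}$. This value is additive over intervals:
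$$I_{n,N}(k,s,u)=I_{n,N}(k,s,v)+I_{n,N}(k,v,u),\qquad s\le v\le u.$$
The following lemma gives the regularity that we need.

**Lemma 1.** *(a) $I_{n,N}\ge0$.*

*(b) The maximizers in (4) form a non-empty compact subset of $(s,\infty)$.*

*(c) The functions $V_{n,N}(k,\cdot)$ and $I_{n,N}(k,s,\cdot)$ are locally Lipschitz on $(0,\infty)$ and $(s,\infty)$ respectively. They have one-sided derivatives, and the left derivative never exceeds the right.*

Let $I'_{n,N}(k,u)$ be the right derivative of $I_{n,N}(k,s,\cdot)$ at $u$. By additivity it does not depend on $s$. The *marginal expected value of information* at state $(k,s)$ is
$$i_{n,N}(z)=\frac{H'(z)\,I'_{n,N}(k,u)}{\Lambda_k(u)},\qquad u=s+H(z).$$
For $\delta_n\equiv1$, this is the quantity in Theorem 1 of Bisi and Dada (2005).

We now define two operators:
$$Q[I](k,s)=\max_{u\ge s}\{M(k,s,u)+I(k,s,u)\},\qquad TI=I+\Gamma Q[I].$$
The next condition involves only the single-period profit.

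*Condition A.* Suppose that $s<s'\le u'<u$ and that $M(k,s',u')\ge M(k,s',v)$ for all $v\ge u'$. Then
$$M(k,s,u')-M(k,s,u)\ \ge\ M(k,s',u')-M(k,s',u).\tag{5}$$

In words, an unprofitable extension of the exposure limit costs at least as much for a newsvendor who starts with less exposure.

**Theorem 1.** *(a) The value of information satisfies $I_{N,N}=0$ and $I_{n-1,N}=\delta_{n-1}TI_{n,N}$ for $2\le n\le N$.*

*(b) Under Condition A, at every state and for all $z>0$ and $n\le N$,*
$$i_{n,N+1}(z)>i_{n,N}(z).$$
*Moreover, $i_{n,N}(z)$ is non-decreasing in each $\delta_m$.*

Since $i_{n,n}=0$, part (b) replaces the inequality $i_{n,N}\ge0$ by a strictly increasing chain. Its consequence for ordering does not require the optimal decisions to be unique.

**Corollary 1.** *Assume Condition A, and fix a state and $n\le N$.*

*(a) Any optimal stocking factors for the two horizons satisfy $z^*_{n,N+1}>z^*_{n,N}$.*

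*(b) The smallest and the largest optimal stocking factors are non-decreasing in each $\delta_m$.*

Corollary 1 compares decisions at a common state. Newsvendors with different horizons soon reach different states, but their whole histories can still be compared.

**Corollary 2.** *Assume Condition A. Let two newsvendors with the same prior follow optimal deterministic Markov policies for horizons $N$ and $N+1$. For every $n\le N$, the first $n$ periods of the second newsvendor's sales record are at least as informative about $\theta$ as those of the first, in the sense of Blackwell (1953). For every $\theta$, the second newsvendor's number of stockouts in these periods is stochastically no larger.*

Bisi and Dada (2005) suggest that a longer horizon may lead the newsvendor to put learning off until later. Under Condition A this does not happen at any date.

## 3 The Fixed Price Problem

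Let $R=\{r\}$. The myopic stockout probability $q$ and an associated exponent $\gamma$ are defined by
$$q=\frac{c-h}{r+p-h},\qquad \gamma e^{1-\gamma}=q,\qquad\gamma>1.\tag{6}$$

*Condition B.* The function $H^{1-\gamma}$ is convex on $(0,\infty)$.

Equivalently, $\psi(t)=t^\gamma Z'(t)$ is non-decreasing. If $H$ is twice differentiable, the condition reads $HH''\le\gamma(H')^2$.

**Theorem 2.** *Fix the price, the costs and $H$.*

*(a) If Condition B holds, then Condition A holds for every prior. Hence Theorem 1(b) and Corollaries 1 and 2 hold for all priors and all weights.*

*(b) Suppose that Condition B fails and that $E[X\mid\theta]<\infty$ for all $\theta>0$. Then there are a two-point prior and positive $\delta_1,\delta_2,\delta_3$ for which all optimal first-period decisions satisfy $z^*_{1,4}<z^*_{1,3}$.*

The exponent $\gamma$ increases with the service level $1-q$, so Condition B is weaker at higher service levels. It is about $2.68$ at a service level of 50% and about $4.89$ at 90%.

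**Example 1.** If $H$ is log-concave, then $H^{1-\gamma}=e^{(1-\gamma)\ln H}$ is convex for every $\gamma>1$. This covers the Weibull distributions $H(x)=x^\lambda$ for all $\lambda>0$, the Gompertz distribution $H(x)=e^x-1$, and the Pareto distribution $H(x)=\ln(1+x)$. Conversely, $(H^{1-\gamma}-1)/(\gamma-1)\to-\ln H$ as $\gamma\downarrow1$. Thus Condition B holds at all service levels exactly when $H$ is log-concave.

**Example 2.** Let $H(x)=x+x^\lambda$ with $\lambda>2$. With $w=x^{\lambda-1}$,
$$\frac{HH''}{(H')^2}=\frac{\lambda(\lambda-1)w(1+w)}{(1+\lambda w)^2}.$$
The maximum is $\lambda/4$, attained at $w=1/(\lambda-2)$. The nested property therefore holds for all priors and weights if and only if $\lambda\le4\gamma$.

Theorem 2(b) uses unequal weights. The next result shows that some restriction on $H$ is needed with equal weights as well. It confirms the possibility raised by Bisi and Dada (2005).

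**Proposition 1.** *Let $\delta_n\equiv1$. There are a fixed price, costs with $p=0$, a smooth $H$ and a three-point prior for which all optimal first-period decisions satisfy $z^*_{1,4}<z^*_{1,3}$.*

## 4 Pricing under Additive and Multiplicative Demands

We now let the newsvendor choose the price.

### 4.1 The Additive Model

Let $d_1(r)=a-br$ with $b>0$, and let $d_2=1$. Suppose that $R$ contains $r_0=(a+bc)/(2b)$. Maximizing the quadratic (2) in $r$ gives, as in Lemma 3 of Bisi and Dada (2005),
$$r(z)=\min\Big\{r_0+\frac{E[\min(X,z)]}{2b},\ \sup R\Big\},\tag{7}$$
where the expectation uses the current posterior. In this subsection $q$, $\gamma$ and $\psi$ are computed at $r=r_0$.

**Theorem 3.** *In this additive model, suppose that $\psi$ is non-decreasing and log-concave, and that $Z(t)/t^\gamma$ is non-increasing. Then Condition A holds for every prior allowed in §1. At every state and for $n\le N$, the optimal decisions satisfy*
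$$z^*_{n,N+1}>z^*_{n,N},\qquad y^*_{n,N+1}>y^*_{n,N},\qquad r^*_{n,N+1}\ge r^*_{n,N}.$$
*The last inequality is strict if $R$ is unbounded above.*

The hypotheses hold for the Gompertz distribution, where $\psi(t)=t^\gamma/(1+t)$. They also hold for Weibull distributions with $\lambda\ge1/\gamma$, including the exponential. In these cases each added period raises the order and, until a price cap is reached, the price.

### 4.2 The Multiplicative Model

For multiplicative demand we treat the conjugate case, using the scale reduction of Azoury (1985) and Lariviere and Porteus (1999).

**Theorem 4.** *Let $d_1=0$, let $R$ be compact, and let $H(x)=x^\lambda$. Suppose that the prior is gamma with shape $\alpha>1/\lambda$. Then the conclusions of Theorem 1(b) and Corollaries 1 and 2 hold.*

Table 1 collects the comparisons.

| Price | Demand distribution | Prior and weights | Conclusion |
|---|---|---|---|
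| Fixed | Condition B holds | All | $z^*_{n,N+1}>z^*_{n,N}$ |
| Fixed | Condition B fails, finite means | Some two-point prior and weights | $z^*_{1,4}<z^*_{1,3}$ |
| Additive model | As in Theorem 3 | All | $z^*$, $y^*$ increase with $N$; $r^*$ does not decrease |
| Multiplicative model | Weibull | Gamma prior, all weights | $z^*_{n,N+1}>z^*_{n,N}$ |

*Table 1: Effect of the horizon under the assumptions of §1*

## 5 Conclusion

For perishable products with proportional hazards demand, the value of information obeys a recursion that preserves order under Condition A. The known comparison between optimal and myopic decisions then becomes a strict comparison between any two horizons. For a fixed price and finite conditional means, convexity of $H^{1-\gamma}$ is exactly what is needed for this comparison to hold for all priors and weights.

Several questions remain. With equal weights, Condition B is sufficient and cannot simply be dropped, but we have not shown that it is necessary. The conditions in Theorem 3 are only shown to be sufficient. We have not treated multiplicative pricing with a general prior, distributions outside (1), or non-perishable inventory.

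## Appendix

We repeatedly use the identity
$$\mu_{k,s}=\mu_{k,u}+\int_s^u\mu_{k+1,v}\,dv.\tag{8}$$
It shows that $\Gamma L=0$ for every function of the form $L(k,s)=\int g(\theta)\,\mu_{k,s}(d\theta)$. We call such functions *linear*.

**Proof of Lemma 1.** Let $B(\theta)=1+E[X\mid\theta]$, or $1+E[X^2\mid\theta]$ if $R$ is unbounded. For some constant $C>0$ we have $\rho(\theta;z,r)\le CB(\theta)-z/C$ and $\rho(\theta;0,\min R)\ge-CB(\theta)$. Hence $|V_{n,N}|$ is at most a constant times the linear function $\int B\,d\mu_{k,s}$. By (8), the continuation term in (4) has a bound of the same form, uniformly in $u$.

The maximization can therefore be confined to a compact set of pairs $(z,r)$, locally uniformly in $s>0$ and also at $(0,0)$. When $R$ is unbounded, (7) bounds the price. We now argue by backward induction.

(a) For a policy $\sigma$, let $g_\sigma(\theta)$ be its expected profit from period $n+1$ onwards given $\theta$. Then $V_{n+1,N}(k,s)=\sup_\sigma\int g_\sigma\,d\mu_{k,s}$. Apply (8), bound each term by its own supremum, and obtain $\Gamma V_{n+1,N}\ge0$.

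(b) By (3), all the functions $M^r(k,s,\cdot)$ increase strictly on a common interval $[s,s+\epsilon]$. So does $M$. By (a) and additivity, so does $M+I_{n,N}$. The maximization is thus over a compact subset of $(s,\infty)$, where the objective is continuous by induction.

(c) Call a function locally semiconvex if, on each compact interval, it becomes convex after a quadratic is added. Suppose that every $V_{n+1,N}(k,\cdot)$ is locally semiconvex on $(0,\infty)$. For fixed $(z,r)$, view the objective in (4) as a function of $s$. It is the sum of a function with bounded second derivative, an integral of a locally Lipschitz function, and a positive multiple of a translate of $V_{n+1,N}(k,\cdot)$. It is therefore locally semiconvex, uniformly over compact sets of $(z,r)$, and so is its supremum $V_{n,N}(k,\cdot)$. The same property passes to $I_{n,N}(k,s,\cdot)$, and it implies the assertions. ■

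**Proof of Theorem 1.** (a) Equation (4) says that $V_{n,N}=\delta_nV_{n+1,N}+Q[I_{n,N}]$. Applying $\Gamma$ gives $\Gamma V_{n,N}=TI_{n,N}$.

(b) Let $\tilde I\ge I\ge0$ be the values of information in two problems. Put $D=\tilde I-I$ and $\Delta=Q[\tilde I]-Q[I]\ge0$. We claim that
$$D(k,s,s')+\Delta(k,s')-\Delta(k,s)\ge0\qquad\text{for }s<s'.\tag{9}$$
Suppress $k$. Let $u$ attain $Q[\tilde I](s)$, and let $u'$ attain $Q[I](s')$.

If $u\le u'$, use $\Delta(s)\le D(s,u)$ and $\Delta(s')\ge D(s',u')$. The left side of (9) is then at least $D(u,u')\ge0$.

If $u>u'$, then $u$ is feasible at $s'$ and $u'$ is feasible at $s$. Hence
$$\Delta(s')\ge M(s',u)+\tilde I(s',u)-M(s',u')-I(s',u'),$$
$$\Delta(s)\le M(s,u)+\tilde I(s,u)-M(s,u')-I(s,u').$$
By additivity the terms in $I$ and $\tilde I$ cancel against $D(s,s')$. The left side of (9) is therefore at least
$$[M(s,u')-M(s,u)]-[M(s',u')-M(s',u)].$$
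For $v\ge u'$, optimality of $u'$ gives $M(s',u')\ge M(s',v)+I(u',v)\ge M(s',v)$. Condition A thus applies and proves (9).

From (9) and the definition of $T$,
$$(T\tilde I-TI)(k,s,s')\ge\int_s^{s'}\Delta(k+1,v)\,dv\ge0.\tag{10}$$
Since $TI_{n,N}=\Gamma V_{n,N}\ge0$, backward induction in (a) shows that $I_{n,N}$ is non-decreasing in $N$ and in each $\delta_m$. These inequalities hold on every interval, so they pass to right derivatives.

It remains to prove strictness. We begin with $n=N$. Let $U=Q[0]$ be the single-period value, so that $I_{N,N+1}=\delta_N\Gamma U$. Fix $(k,u)$ with $u>0$. Let $(z,r)$ be myopically optimal there, and let $L$ be the linear function giving the profit of this action. Then $U\ge L$, with equality at $(k,u)$, and so
$$\Gamma U(k,u,u')=\Gamma(U-L)(k,u,u')\ge\int_u^{u'}(U-L)(k+1,v)\,dv.$$
By (3), the posterior mean of $e^{-\theta H(z)}$ at $(k,u)$ equals $(c-h)/(r+p-h)$. At $(k+1,u)$ the posterior is reweighted by $\theta$. The mean is then strictly smaller, because $z>0$ and $\pi$ is not a point mass. Thus $(z,r)$ is not optimal at $(k+1,u)$. The continuous integrand is positive at $v=u$, which gives $I'_{N,N+1}(k,u)>0$.

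Now suppose that $D=I_{n,N+1}-I_{n,N}$ has a positive right derivative everywhere. Then $D(k,s,u)>0$ whenever $u>s$, and Lemma 1(b) gives $\Delta>0$ at every state. Since $\Delta$ is continuous, (10) shows that the right derivative of $I_{n-1,N+1}-I_{n-1,N}$ at $(k,u)$ is at least $\delta_{n-1}\Delta(k+1,u)>0$. ■

**Proof of Corollary 1.** Let $u$ and $\tilde u$ be optimal for $I$ and $\tilde I\ge I$ respectively. If $\tilde u<u$, adding the two optimality inequalities gives $D(k,\tilde u,u)\le0$. Both inequalities must then be equalities, so each of $u,\tilde u$ is optimal in both problems. This proves (b).

For (a), $D$ is positive on non-trivial intervals, so $\tilde u\ge u$. Let $r$ be an optimal price at $u$. Then $u$ is an interior maximizer of $M^r+I$, so the left derivative there is non-negative. By Lemma 1(c), so is the right derivative. By Theorem 1(b), the right derivative of $M^r+\tilde I$ at $u$ is positive. Hence $\tilde u\ne u$. ■

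**Proof of Corollary 2.** Given $\theta$, place one Poisson process of rate $\theta$ on the exposure axis. A newsvendor at exposure $s$ who chooses the limit $u$ moves to the first point after $s$ if that point precedes $u$. Otherwise the newsvendor stocks out and moves to $u$. By the strong Markov property, each newsvendor then has the law described in §1. Almost surely, $k$ is the number of points in $[0,s]$.

Let tildes denote the longer horizon. We show by induction on the period that $s\le\tilde s$. If there is a point in $(s,\tilde s]$, the first newsvendor cannot pass it in this period, and the order is preserved. Otherwise both have the same $k$ and face the same next point, so it suffices to prove $u\le\tilde u$. If $u>\tilde u$, then Condition A, optimality of $\tilde u$ and Theorem 1(b) give
$$M(k,s,\tilde u)-M(k,s,u)\ge M(k,\tilde s,\tilde u)-M(k,\tilde s,u)\ge\tilde I(k,\tilde u,u)>I(k,\tilde u,u).$$
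This contradicts the optimality of $u$.

The second record lists all points in $[0,\tilde s]$, so the first record can be reconstructed from it without knowing $\theta$. Also $k\le\tilde k$, and the number of stockouts in $n$ periods is $n-k$. ■

**Proof of Theorem 2(a).** Write $\Lambda=\Lambda_k$, fix $v$, and put
$$f_v(t)=q\Lambda(v-t)-\Lambda(v),\qquad w(t)=\ln\frac{\Lambda(v-t)}{\Lambda(v)}.$$
The function $w$ is convex and $w(0)=0$, so $tw'\ge w$. Also $qe^w(\gamma-w)\le qe^{\gamma-1}=\gamma$ for every real $w$. Therefore
$$tf_v'(t)\ge\Lambda(v)\,qwe^w\ge\gamma\Lambda(v)(qe^w-1)=\gamma f_v(t).$$
It follows that
$$f_v(t)/t^\gamma\ \text{ is non-decreasing in }t.\tag{11}$$

Let $\ell(s,v)=-\partial_vM(k,s,v)$. By (3), it is a positive constant times $Z'(v-s)f_v(v-s)$. Thus (11) gives
$$\frac{\ell(s,v)}{\psi(v-s)}\ge\frac{\ell(s',v)}{\psi(v-s')},\qquad s<s'<v.\tag{12}$$
The sign of $\ell(s',v)$ is that of $q\Lambda(s')-\Lambda(v)$, which increases in $v$. The hypothesis of Condition A therefore forces $\ell(s',v)\ge0$ for $v>u'$. Since $\psi$ is non-decreasing, (12) gives $\ell(s,v)\ge\ell(s',v)$ there. Integrating over $[u',u]$ yields (5). ■

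**Proof of Theorem 2(b).** We use a prior with masses $1$ and $\eta$ at points $\theta_0<\theta_1$. Its normalization does not affect decisions. After rescaling profits, $\rho_j(z)=\rho(\theta_j;z,r)$ satisfies $\rho_j'(z)=e^{-\theta_jH(z)}-q$. Put
$$m(t)=\rho_0(Z(t)),\qquad t^*=\frac{\ln(1/q)}{\theta_0},\qquad z^0=Z(t^*).$$

*Step 1: an auxiliary problem with two maximizers.* The continuous function $\ln\psi$ is not non-decreasing, so its lower right Dini derivative is negative at some $t_0>0$. Choose $\theta_0=(\gamma-1)/t_0$, and let
$$\phi(t)=-m'(t)e^{\theta_0t}=\psi(t)\,\frac{qe^{\theta_0t}-1}{t^\gamma}.$$
Since $qe^{\theta_0t_0}=\gamma$, we have $t_0>t^*$, and the last fraction is positive with zero derivative at $t_0$. Hence $\phi(t)<\phi(t_0)$ for some $t>t_0$. Choose $K>0$ so small that $\phi(t)e^{Kt}$ also fails to be non-decreasing on $[t^*,\infty)$.

Set $\theta_1=\theta_0+K/2$ and $\nu=\theta_0+K$, and define
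$$f(y)=\max_{t\ge0}\{m(t)-ye^{-\nu t}\},\qquad y\ge0.$$
Every maximizer satisfies $t\ge t^*$ and $\phi(t)e^{Kt}=\nu y$. If the maximizer were always unique, it would be a continuous, non-decreasing and unbounded function of $y$ starting at $t^*$. This would make $\phi(t)e^{Kt}$ non-decreasing on $[t^*,\infty)$. So some $y_0>0$ has two maximizers $t_1<t_2$, and
$$f(y)\ge f(y_0)-(y-y_0)e^{-\nu t_j},\qquad j=1,2.\tag{13}$$

*Step 2: the last two periods.* Let $\eta\to0$. At $(k,s)$ the mass at $\theta_0$ is $A=\theta_0^ke^{-\theta_0s}$, and the odds on $\theta_1$ are $\omega=\eta(\theta_1/\theta_0)^ke^{-Ks/2}$. These odds tend to zero uniformly over $s\ge0$ and $k\le3$, so the error terms in this step are uniform in $s$. Let
$$G(k,s)=A\omega^2/\eta^2=(\theta_1^2/\theta_0)^ke^{-\nu s}.$$
Direct integration gives
$$\Gamma G(k,s,s+t)=\chi\,G(k,s)(1-e^{-\nu t}),\qquad\chi=\frac{(\theta_1-\theta_0)^2}{\theta_0\nu}>0.$$

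The function $\rho_0$ is strictly concave with $\rho_0''(z^0)<0$, and $\rho_1'(z^0)\ne0$. A second-order expansion of $\max_z\{\rho_0(z)+\omega\rho_1(z)\}$ gives
$$V_{3,3}=V_{4,4}=U=L+(\kappa+o(1))\eta^2G,$$
where $L=A(\rho_0(z^0)+\omega\rho_1(z^0))$ is linear and $\kappa=\rho_1'(z^0)^2/(2|\rho_0''(z^0)|)>0$. Uniformly in $t$, it follows that
$$\Gamma U(k,s,s+t)=\eta^2G(k,s)\big[\kappa\chi(1-e^{-\nu t})+o(1)\big].$$

Now $V_{3,4}=\delta_3U+Q[\delta_3\Gamma U]$. The difference $Q[\delta_3\Gamma U]-U$ lies between the values of $\delta_3\Gamma U$ at the maximizers of the two problems. For fixed $\delta_3$, both maximizing exposures tend to $t^*$. Therefore, for $k\le2$,
$$V_{3,4}=(1+\delta_3)L+(\kappa\zeta+o(1))\eta^2G,\qquad\zeta=1+\delta_3\big[1+\chi(1-e^{-\nu t^*})\big].$$

*Step 3: the second period.* Fix $s_0>t^*$ and $\epsilon>0$. Put $C_3=y_0e^{Ks_0}$ and $C_4=C_3e^{K\epsilon}$. Choose $\delta_3$ so that $\zeta=e^{K\epsilon}$, and let $\delta_2=C_3/(\kappa\chi\eta^2)$. For $N=3,4$ and $k=0,1$, Step 2 gives the uniform limit
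$$I_{2,N}(k,s,s+t)\to C_NG(k,s)(1-e^{-\nu t}).$$
Thus $Q[I_{2,N}]$ converges, locally uniformly in $s$, to
$$Q_N(k,s)=\max_{t\ge0}\{Am(t)+C_NG(k,s)(1-e^{-\nu t})\}.$$
In particular,
$$Q_N(0,s)=C_Ne^{-\nu s}+e^{-\theta_0s}f(C_Ne^{-Ks}),\qquad 0\le(Q_4-Q_3)(1,s)\le(C_4-C_3)G(1,s).$$

Let $F_N(u)=\Gamma V_{2,N}(0,0,u)=TI_{2,N}(0,0,u)$. As $\eta\to0$, the increment of $F_4-F_3$ over $[s_0,s_0+\epsilon]$ tends to
$$e^{-\theta_0s_0}\Big\{e^{-\theta_0\epsilon}\big[f(y_0)-f(y_0e^{-K\epsilon})\big]-\big[f(y_0e^{K\epsilon})-f(y_0)\big]\Big\}+\int_{s_0}^{s_0+\epsilon}(Q_4-Q_3)(1,v)\,dv.$$
The integral is $O(\epsilon^2)$. Apply (13) with $j=1$ to the first bracket and $j=2$ to the second. The limit is at most
$$-\epsilon Ky_0e^{-\theta_0s_0}(e^{-\nu t_1}-e^{-\nu t_2})+O(\epsilon^2).$$
Fix $\epsilon$, and then $\eta$, small enough that the increment is negative. Both $F_N$ are locally Lipschitz. Hence at some $\bar u\in(s_0,s_0+\epsilon)$ both are differentiable and $F_4'(\bar u)<F_3'(\bar u)$.

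*Step 4: the first period.* Since $\Lambda_0(\bar u)/\Lambda_0(0)\le e^{-\theta_0\bar u}<q$, there is $\bar s\in(0,\bar u)$ with $\Lambda_0(\bar u)=q\Lambda_0(\bar s)$. Take the normalized measure $\mu_{0,\bar s}$ as the initial prior. An optimal first-period limit $u_N$ maximizes $M(0,\bar s,u)+\delta_1F_N(u)$, where $F_N$ is bounded and does not depend on $\delta_1$.

By (3), $M(0,\bar s,\cdot)$ is unimodal with peak at $\bar u$. Near $\bar u$ it falls below its peak by $(c_0+o(1))(u-\bar u)^2$ for some $c_0>0$. As $\delta_1\to0$, comparison with $\bar u$ gives first $u_N\to\bar u$ and then $u_N-\bar u=O(\delta_1)$.

Substitute $u=\bar u+\delta_1x$, subtract the objective's value at $\bar u$, and divide by $\delta_1^2$. The result converges locally uniformly to $-c_0x^2+F_N'(\bar u)x$. Hence every choice of maximizer satisfies
$$u_N=\bar u+\frac{\delta_1F_N'(\bar u)}{2c_0}+o(\delta_1).$$
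For small $\delta_1$ we obtain $u_4<u_3$. ■

**Proof of Proposition 1.** Take $d_1=0$, $d_2=1$, $p=0$, $c-h=1$ and $r-c=3\epsilon$. The prior has masses $1,\epsilon\eta,4\epsilon$ at $\theta=\epsilon,\ln2,1/\eta$ respectively. Let $Z'$ equal $\eta$ plus three smooth non-negative bumps. They are supported on $[1,1+\eta]$, $[2,2+\eta]$ and $[4,4+\eta]$, with integrals $389$, $4096/\eta$ and $60$.

First fix $\eta$ and let $\epsilon\to0$. A newsvendor who knows $\theta\ge\epsilon$ uses exposure $\ln(1+3\epsilon)/\theta\le3$ and earns at most $3\epsilon Z(3)$ per period. So, for $N\le4$,
$$0\le V_{n,N}(k,s)\le12\epsilon Z(3)\Lambda_k(s).$$
Uniformly in $s$, this bound is $O(\epsilon)$ for $k=0$ and $O(\epsilon^2)$ for $k=1$. By (3), $M(0,s,s+t)/\epsilon$ converges locally uniformly to $\int_0^tg(s,v)Z'(v)\,dv$, where
$$g(s,v)=3-v-\eta2^{-s}(1-2^{-v})-4e^{-s/\eta}(1-e^{-v/\eta}).$$
This integral tends to $-\infty$ with $t$, and $M$ is unimodal in $t$. Optimal exposures therefore stay bounded, locally uniformly in $s$. By induction, the value at $(0,s)$ with $j$ periods left, divided by $\epsilon$, converges locally uniformly to $W_j(s)$, where $W_0=0$ and
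$$W_{j+1}(s)=\max_{t\ge0}\Big\{\int_0^tg(s,v)Z'(v)\,dv+W_j(s+t)\Big\}.\tag{14}$$
Limits of optimal exposures are maximizers in (14). Since $g$ increases in $s$, each $W_j$ is non-decreasing.

Now let $\eta\to0$, and consider $s\ge1$. Then $g>0$ for $v\le5/2$, so an optimal $t$ passes the first two bumps. These yield $K_\eta-3072\cdot2^{-s}+o(1)$, where $K_\eta$ does not depend on $s$. Continuing to $t=4$ costs $o(1)$. Passing the third bump costs $60+o(1)$, after which $t=\eta^{-1/4}$ can be reached for a further $o(1)$. Stopping inside that bump gains at most $\eta$ in exposure, at non-negative cost. Hence, uniformly in $s\ge1$,
$$W_j(s)=jK_\eta-w_j(s)+o(1),$$
where $w_0=0$ and $w_{j+1}(s)=3072\cdot2^{-s}+\min\{w_j(s+4),60\}$. For $j\ge1$ these functions are continuous and decrease strictly to zero, and
$$w_2(1)=w_3(1)=1596,\qquad w_2(2)=816,\qquad w_3(2)=819.$$

At $s=0$ we have $g(0,v)\to-1-v$ for $v\ge1$. The first bump then costs $778+o(1)$, and the cost of passing the second tends to infinity. Ignore $jK_\eta$ and $o(1)$ terms, for $j=2,3$. The best value of (14) over $t\le1+\eta$ is $-1596$. On $[1+\eta,2+\eta]$ the objective is at most $-778-w_j(t)$, with equality at $t=2$. That value is $-1594$ for $j=2$ and $-1597$ for $j=3$.

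Thus, for small $\eta$, all first-period maximizers exceed $3/2$ when $N=3$ and are below $3/2$ when $N=4$. Fixing such an $\eta$ and then a small $\epsilon$ proves the result. ■

**Proof of Theorem 3.** Let $e(s,v)=r(Z(v-s))-r_0$ be the price increment in (7) at state $(k,s)$. The optimal price is unique, so the envelope theorem and (3) give
$$\ell(s,v)=-\partial_vM(k,s,v)=Z'(v-s)\big[(r_0+p-h)f_v(v-s)-e(s,v)\Lambda_k(v)\big].$$

Let $s<s'<v$, and put $t=v-s$ and $t'=v-s'$. By log-convexity of $\Lambda_k$, $X$ is stochastically smaller at $(k,s)$ than at $(k,s')$. Also $E[\min(X,z)]/z$ is non-increasing in $z$. Therefore
$$E_{k,s}\min(X,Z(t))\le\frac{Z(t)}{Z(t')}E_{k,s'}\min(X,Z(t'))\le\Big(\frac t{t'}\Big)^{\gamma}E_{k,s'}\min(X,Z(t')).$$
By (7), $e(s,v)/t^\gamma\le e(s',v)/(t')^\gamma$. Together with (11), this proves (12) for the present $\ell$.

Take $u'<u$ as in Condition A. Then $u'>s'$, because $M(k,s',\cdot)$ initially increases. Moreover, $\int_{u'}^w\ell(s',v)\,dv\ge0$ for all $w\ge u'$. The function
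$$J(v)=\frac{\psi(v-s)}{\psi(v-s')}-1$$
is non-negative because $\psi$ is non-decreasing, and non-increasing because $\psi$ is log-concave. By (12) and the second mean value theorem, for some $w\in[u',u]$,
$$\int_{u'}^u[\ell(s,v)-\ell(s',v)]\,dv\ge\int_{u'}^uJ(v)\ell(s',v)\,dv=J(u')\int_{u'}^w\ell(s',v)\,dv\ge0.$$
This is (5).

Finally, $r(z)$ has slope between $0$ and $1/(2b)$, and the slope is positive if $R$ is unbounded above. Hence $y=a-br(z)+z$ increases strictly in $z$. The stated inequalities follow from Corollary 1. ■

**Proof of Theorem 4.** Let $\beta$ be the rate of the gamma prior. Put $e_k=\alpha+k-1/\lambda>0$ and $P_k(s)=(\beta+s)^{-e_k}$. At $(k,s)$, the distribution of $X/(\beta+s)^{1/\lambda}$ depends only on $k$, and $\Lambda_k(s)$ is proportional to $(\beta+s)^{-\alpha-k}$. Profit is homogeneous of degree one in $(X,z)$. So there are functions $M_k$ with
$$M(k,s,u)=P_k(s)M_k(\xi),\qquad\xi=1-P_k(u)/P_k(s)\in[0,1).$$

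Suppose that $I(k,s,u)=j_k[P_k(s)-P_k(u)]$ for some constants $j_k$. Then
$$Q[I](k,s)=P_k(s)\varphi_k(j_k),\qquad\varphi_k(j)=\max_\xi\{M_k(\xi)+j\xi\}.$$
Since $\int_s^uP_{k+1}(v)\,dv=[P_k(s)-P_k(u)]/e_k$, the function $TI$ has the same form as $I$. By Theorem 1(a), so does every $I_{n,N}$.

For two such functions with $\tilde j_k\ge j_k$, the left side of (9) equals
$$\big[(\tilde j_k-j_k)-(\varphi_k(\tilde j_k)-\varphi_k(j_k))\big]\,[P_k(s)-P_k(s')].$$
This is non-negative because $\xi<1$. The proofs of Theorem 1(b) and Corollary 1 use Condition A only through (9), so their conclusions follow.

For Corollary 2 we need $u\le\tilde u$ when $k=\tilde k$ and $s\le\tilde s$. The optimal values of $\xi$ do not depend on $s$, and they increase with the horizon by Corollary 1(a). Since $\beta+u=(\beta+s)(1-\xi)^{-1/e_k}$, the required inequality holds. ■
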